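# A Short Proof of the Lai–Robbins Theorem on Slope Estimates in Stochastic Approximation Schemes

Claude

*Autonomous unpublished manuscript*

## 1. Introduction and Summary

Suppose that responses are observed at levels $x_1,x_2,\ldots$ according to

$$y_n=M(x_n)+\varepsilon_n. \tag{1.1}$$

The following assumptions hold throughout. The $\varepsilon_n$ are i.i.d. with mean $0$ and variance $0<\sigma^2<\infty$, and they are independent of $x_1$. The function $M$ is Borel and satisfies

$$M(\theta)=0,\qquad M'(\theta)=\beta \text{ exists},\qquad \beta>0; \tag{1.2}$$

$$\inf_{\delta\le|x-\theta|\le 1/\delta}(x-\theta)M(x)>0\quad\text{for all }0<\delta<1; \tag{1.3}$$

$$|M(x)|\le A(1+|x|)\quad\text{for some }A\text{ and all }x. \tag{1.4}$$

The root $\theta$ is sought by the recursion

$$x_{n+1}=x_n-y_n/(nb_n),\qquad b_n>0. \tag{1.5}$$

The best constant choice of $b_n$ is the unknown slope $\beta$, so one tries to estimate $\beta$ along the way. With $\bar x_n=n^{-1}\sum_1^n x_k$, put

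$$S_n=\sum_1^n(x_k-\bar x_n)^2,\qquad \hat\beta_n=S_n^{-1}\sum_1^n(x_k-\bar x_n)y_k\quad\text{if }S_n>0. \tag{1.6}$$

Our purpose is to give a short proof of the following theorem.

**Theorem 1.** *Assume* (1.1)–(1.6). *Let $0<b<\beta<B$ and $b\le c\le B$ be constants. Take $b_n=b\vee(\hat\beta_n\wedge B)$ if $S_n>0$, and $b_n=c$ otherwise. Then $\hat\beta_n\to\beta$ and $b_n\to\beta$ a.s., and*

$$n^{1/2}(x_n-\theta)\xrightarrow{\mathcal L}N(0,\sigma^2/\beta^2), \tag{1.7}$$

$$\limsup_{n\to\infty}\Big(\frac{n}{2\log\log n}\Big)^{1/2}|x_n-\theta|=\sigma/\beta\quad a.s., \tag{1.8}$$

$$\sum_1^n(x_k-\theta)^2\sim(\sigma^2/\beta^2)\log n\quad a.s. \tag{1.9}$$

This is the main result of Lai and Robbins ([7], Theorem 2). They also assume that $M$ is continuously differentiable near $\theta$, which we shall not need. Anbar [1] had earlier treated the case $B<2b$.

The difficulty is that $S_n$ is only of order $\log n$, and an example in [7] shows that least squares can be inconsistent in designs of this size. The proof in [7] combines a rate of convergence for $x_n$, a lower bound for $\sum(x_k-\theta)^2$, a consistency criterion with three cases, and a local convergence theorem from [6]. An induction along each sample path ties these together, and (1.7)–(1.9) are then taken from [5].

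We use instead two inequalities for $Q_n=\sum_1^n(x_k-\theta)^2$:

$$\log n=O(Q_n),\qquad Q_n=O(S_n)\qquad\text{a.s.} \tag{1.10}$$

Each comes from a single summation of the recursion, and together they give consistency at once. The second is the key. It expresses the fact that the levels cannot stay nearly constant away from $\theta$, since the drift would move them. Neither inequality requires $b_n$ to be near $\beta$. Hence no rate of convergence, division into cases, or induction is needed.

To state what the argument proves, let $\mathfrak F_n=\sigma(x_1,\varepsilon_1,\ldots,\varepsilon_n)$, and call $\{v_n\}$ *predictable* if each $v_n$ is $\mathfrak F_{n-1}$-measurable. Call $\{\gamma_n\}$ *nearly predictable* if there are predictable sequences $\{c_n\}$ and $\{u_n\}$ with

$$|\gamma_n-c_n|\le u_n|\varepsilon_n|,\qquad \sum_1^\infty u_n^2<\infty\quad\text{a.s.} \tag{1.11}$$

**Theorem 2.** *Assume* (1.1)–(1.6). *Let $b_n$ be $\mathfrak F_n$-measurable, with $0<\inf b_n\le\sup b_n<\infty$ a.s., and let $\{1/b_n\}$ be nearly predictable.*

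(i) *Then* (1.10) *holds and $\hat\beta_n\to\beta$ a.s.*

(ii) *If also $b_n\to\beta$ a.s., then* (1.7)–(1.9) *hold.*

Section 2 contains the one probabilistic lemma required. Part (i) is proved in Sect. 3, and part (ii) and Theorem 1 in Sect. 4. Only textbook results are quoted. Section 5 is a supplement. It treats the scheme proposed in [7] for the case where no bounds on $\beta$ are known, with one change in the truncation that is explained there.

Several ingredients come from earlier work. We take from [7] the comparison (1.11) with predictable gains, the idea of squaring the recursion to bound $Q_n$ from below, and the splitting of $\hat\beta_n-\beta$ used in its Theorem 7. Lemma 2 is a version of the convergence argument going back to Blum [2]. The use of Skorokhod embedding for an iterated logarithm law is Strassen's [9], and results of type (ii) are due to Lai and Robbins [5].

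The closest argument in spirit that we know is Liu's recent one [8] for the self-tuning regulator. It also derives a logarithmic lower bound from an energy identity, and it compares two quantities analogous to $Q_n$ and $S_n$. It concerns linear systems whose noise has moments of order greater than two, and does not cover Theorem 1. Related consistency results are given by Wei [10] for weakly correlated regressors, and by Christopeit and Massmann [3] for linear learning recursions with deterministic gains. Wei's multivariate scheme [11] uses a different estimate of the slope. We have not seen the identity (3.5), on which our proof rests, used for this problem.

## 2. Sums of the Errors with Nearly Predictable Weights

From now on, order relations hold with probability 1 unless they concern expectations or carry the subscript $P$. The implied constants, and those denoted by $C$, may depend on the sample point. Write $\phi(n)=(2n\log\log n)^{1/2}$.

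Besides the strong law, the central limit theorem, Kronecker's lemma and the convergence of $L^2$-bounded martingales, we use the following classical facts (see [4], Chaps. 13, 14 and 18).

(A) *Laws of the iterated logarithm.* We have $\limsup|\sum_1^n\varepsilon_k|/\phi(n)=\sigma$. For a standard Brownian motion $w$, $\limsup_{t\to\infty}|w(t)|/\phi(t)=1$.

(B) *Skorokhod embedding.* The sequence $\{\varepsilon_k\}$ can be realized as $\{w(T_k)-w(T_{k-1})\}$, where $0=T_0\le T_1\le\cdots$ are stopping times whose increments are i.i.d. with mean $\sigma^2$.

(C) *Time change.* A continuous local martingale $N$ with $N_0=0$ can be written, on an extension of the space, as $N_t=\tilde w(\langle N\rangle_t)$ for a standard Brownian motion $\tilde w$.

**Lemma 1.** *Let $\{\gamma_n\}$ satisfy* (1.11) *and be a.s. bounded. Let $\{v_n\}$ be predictable, and put $V_n=\sum_1^nv_k^2$.*

(i) *The series $\sum v_k\gamma_k\varepsilon_k$ converges a.s. on $[V_\infty<\infty]$. In all cases, $\sum_1^nv_k\gamma_k\varepsilon_k=o(V_n)+O(1)$.*

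(ii) *$\gamma_n-c_n\to0$ a.s., and $\sum_1^n\gamma_k\varepsilon_k=\sum_1^nc_k\varepsilon_k+o(n^{1/2})$.*

(iii) *$\limsup|\sum_1^n\gamma_k\varepsilon_k|/\phi(n)\le\sigma\limsup|\gamma_n|$ a.s.*

*Proof.* For any predictable $\{v_k\}$, both $\sum v_k\varepsilon_k$ and $\sum v_k^2\varepsilon_k^2$ converge a.s. on $[V_\infty<\infty]$. Indeed, if $v_k$ is replaced by $v_kI_{[V_k\le L]}$, the first series is an $L^2$-bounded martingale and the second has finite mean; now let $L\to\infty$. In particular,

$$\sum(\gamma_k-c_k)^2\le\sum u_k^2\varepsilon_k^2<\infty,$$

so $\gamma_k-c_k\to0$ and $\{c_k\}$ is bounded.

(i) On $[V_\infty<\infty]$ the series $\sum v_kc_k\varepsilon_k$ converges, and the terms $|v_k(\gamma_k-c_k)\varepsilon_k|\le(v_k^2+u_k^2)\varepsilon_k^2$ are summable. This proves the first assertion. On $[V_\infty=\infty]$, apply it to the square-summable sequence $v_k/(1+V_k)$ and use Kronecker's lemma.

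(ii) By the Schwarz inequality and the strong law, for each $m$,

$$\limsup_{n\to\infty}n^{-1/2}\Big|\sum_1^n(\gamma_k-c_k)\varepsilon_k\Big|\le\sigma\Big\{\sum_{k>m}(\gamma_k-c_k)^2\Big\}^{1/2}.$$

Let $m\to\infty$.

(iii) By (ii) we may take $\gamma_k=c_k$, a Borel function of $x_1,\varepsilon_1,\ldots,\varepsilon_{k-1}$. Realize the errors as in (B), independently of $x_1$. Then $\sum_1^nc_k\varepsilon_k$ is the Itô integral over $[0,T_n]$ of the process equal to $c_k$ on $(T_{k-1},T_k]$. By (C) it equals $\tilde w(\tau_n)$, where $\tau_n=\sum_1^nc_k^2(T_k-T_{k-1})$. The strong law gives $\limsup\tau_n/n\le\sigma^2\limsup c_n^2$, and (A) completes the proof. ∎

## 3. Order of Magnitude of $Q_n$ and $S_n$ and Strong Consistency of $\hat\beta_n$

In this section the hypotheses of Theorem 2 are in force. Here and below we translate the levels so that $\theta=0$. Give $M(x)/x$ the value $\beta$ at $x=0$. By (1.2)–(1.4), this ratio is positive and bounded on the whole line, and it is bounded away from $0$ on bounded sets. Put

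$$a_k=\frac{M(x_k)}{x_k}\cdot\frac1{b_k},\qquad e_k=\frac{\varepsilon_k}{b_k},\qquad Z_n=\sum_1^ne_k.$$

Then (1.5) reads

$$k(x_k-x_{k+1})=y_k/b_k=a_kx_k+e_k. \tag{3.1}$$

The sequence $\{x_k\}$ is predictable, and Lemma 1 applies with $\gamma_k=1/b_k$ as well as with $\gamma_k=1$.

**Lemma 2.** *With probability 1, $0<\inf a_k\le\sup a_k<\infty$ and $x_k\to0$.*

*Proof.* By Lemma 1(i), the tails $t_k=\sum_{j\ge k}e_j/j$ exist and tend to $0$. For $z_k=x_k-t_k$, (3.1) becomes

$$z_{k+1}=(1-a_k/k)z_k-(a_k/k)t_k. \tag{3.2}$$

The $a_k$ are positive and bounded, so for large $k$ the right side is a convex combination of $z_k$ and $-t_k$. Hence $\{z_k\}$ and $\{x_k\}$ are bounded, and therefore $\inf a_k>0$. Given $\delta>0$, (3.2) yields

$$(|z_{k+1}|-\delta)^+\le(1-a_k/k)(|z_k|-\delta)^+$$

for large $k$. Since $\sum a_k/k=\infty$, it follows that $z_k\to0$, and so $x_k\to0$. ∎

Thus $y_k-\varepsilon_k\to0$, and $n^{-1}\sum_1^ny_k^2\to\sigma^2$. Partial summation then shows that, for constants $p_k\downarrow0$ with divergent sum,

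$$\sum_1^np_ky_k^2\sim\sigma^2\sum_1^np_k. \tag{3.3}$$

**Lemma 3.** $\log n=O(Q_n)$.

*Proof.* Squaring (1.5) and multiplying by $k$ gives

$$kx_{k+1}^2-(k-1)x_k^2=(1-2a_k)x_k^2-2x_ke_k+y_k^2/(kb_k^2).$$

Therefore

$$\sum_1^n\frac{y_k^2}{kb_k^2}=nx_{n+1}^2+\sum_1^n(2a_k-1)x_k^2+2\sum_1^nx_ke_k. \tag{3.4}$$

Apply (3.3) with $p_k=1/k$ on the left, and Lemma 1(i) on the right. We obtain

$$\log j\le C(jx_{j+1}^2+Q_j+1)\qquad\text{for all }j\ge1.$$

Sum over $j<n$ and divide by $n$. The left side is then asymptotic to $\log n$, and the right side is at most $C(2Q_n+1)$. ∎

**Lemma 4.** $Q_n=O(S_n)$.

*Proof.* Multiply (3.1) by $n-k$ and sum over $1\le k\le n$. Since $k(n-k)-(k-1)(n-k+1)=n+1-2k$, this gives

$$\sum_{k=1}^n(n+1-2k)x_k=\sum_{k=1}^n(n-k)a_kx_k+\sum_{k<n}Z_k.$$

The coefficients on the left add up to zero. Writing $x_k=\bar x_n+(x_k-\bar x_n)$, we therefore have

$$\bar x_n\sum_{k=1}^n(n-k)a_k=\sum_{k=1}^n\{n+1-2k-(n-k)a_k\}(x_k-\bar x_n)-\sum_{k<n}Z_k. \tag{3.5}$$

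The coefficient of $\bar x_n$ is at least $\frac12n(n-1)\inf a_k$. On the right, the first sum is $O(n^{3/2}S_n^{1/2})$ by the Schwarz inequality, and the second is $O(n\phi(n))$ by Lemma 1(iii). Hence

$$Q_n=S_n+n\bar x_n^2=O(S_n+\log\log n).$$

By Lemma 3, $\log\log n=o(Q_n)$, so this term can be absorbed on the left. ∎

*Proof of Theorem 2(i).* Lemmas 3 and 4 give (1.10). In particular, $S_n>0$ for large $n$. With $h(x)=M(x)-\beta x$,

$$S_n(\hat\beta_n-\beta)=\sum_1^n(x_k-\bar x_n)h(x_k)+\sum_1^nx_k\varepsilon_k-\bar x_n\sum_1^n\varepsilon_k.$$

We show that each term on the right is $o(Q_n)$. Since $h(x)=o(|x|)$ at $0$, $x_k\to0$ and $Q_n\to\infty$, we have $\sum_1^nh(x_k)^2=o(Q_n)$. The Schwarz inequality and $S_n\le Q_n$ then dispose of the first term. The second is $o(Q_n)$ by Lemma 1(i). Since $n\bar x_n^2\le Q_n$, the third is $O((Q_n\log\log n)^{1/2})$ by (A), and this is $o(Q_n)$ by Lemma 3. Now divide by $S_n$ and use Lemma 4. ∎

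## 4. Limit Laws for the Levels and Proof of Theorem 1

*Proof of Theorem 2(ii).* Now $a_k\to1$. Summing (3.1) gives

$$nx_{n+1}=-Z_n+\sum_1^n(1-a_k)x_k=-Z_n+o(Y_n),\qquad Y_n=\sum_1^n|x_k|. \tag{4.1}$$

Here $Y_n\to\infty$ because $Q_n\to\infty$. It follows that $Y_{n+1}\le(1+\frac1{4n})Y_n+(|Z_n|+C)/n$ for all $n$. Iterating, and using $\prod_{k<j<n}(1+\frac1{4j})\le(n/k)^{1/4}$, we get

$$Y_n\le Cn^{1/4}\Big(1+\sum_{k<n}k^{-5/4}|Z_k|\Big). \tag{4.2}$$

Let $c_k$ correspond to $\gamma_k=1/b_k$ in (1.11). Then $c_k\to1/\beta$, so truncating $c_k$ to $[0,2/\beta]$ alters only finitely many terms a.s. Make this truncation, and put $Z_n'=\sum_1^nc_k\varepsilon_k$. Then $E|Z_n'|=O(n^{1/2})$, and $Z_n=Z_n'+o(n^{1/2})$ by Lemma 1(ii).

From (4.2) and Lemma 1(iii), $Y_n=O(\phi(n))$. Also $Y_n=O_P(n^{1/2})$, because (4.2) bounds $Y_n$ by an a.s. finite multiple of $n^{1/2}+n^{1/4}\sum_{k<n}k^{-5/4}|Z_k'|$, whose mean is $O(n^{1/2})$. By (4.1),

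$$nx_{n+1}+\beta^{-1}\sum_1^n\varepsilon_k=\sum_1^n(\beta^{-1}-c_k)\varepsilon_k+o(Y_n)+o(n^{1/2}).$$

The sum on the right is $o(\phi(n))$ by Lemma 1(iii). Its variance $\sigma^2\sum_1^nE(\beta^{-1}-c_k)^2$ is $o(n)$ by bounded convergence. The whole right side is therefore both $o_P(n^{1/2})$ and $o(\phi(n))$. The central limit theorem gives (1.7), and (A) gives (1.8).

Finally, the left side of (3.4) is asymptotic to $(\sigma^2/\beta^2)\log n$ by (3.3). By (1.8), Lemma 1(i) and $a_k\to1$, its right side is $O(\log\log n)+(1+o(1))Q_n$. This proves (1.9). ∎

*Proof of Theorem 1.* Let $b_n'$ be the value that $b_n$ takes when $y_n$ is replaced by $M(x_n)$ in (1.6). Put $u_n=|x_n-\bar x_n|/S_n$ if $S_n>0$, and $u_n=0$ otherwise. Both sequences are predictable. Truncation does not increase distances, so

$$|b_n-b_n'|\le u_n|\varepsilon_n|. \tag{4.3}$$

Since $S_n\ge S_{n-1}+(x_n-\bar x_n)^2$, we have $u_n^2\le1/S_{n-1}-1/S_n$ as soon as $S_{n-1}>0$. Hence $\sum u_n^2<\infty$.

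As $b_n,b_n'\in[b,B]$, the sequence $\{1/b_n\}$ is nearly predictable and Theorem 2 applies. Part (i) gives $\hat\beta_n\to\beta$, and hence $b_n\to\beta$. Part (ii) then gives (1.7)–(1.9). ∎

## 5. Schemes without Known Bounds on $\beta$

Theorem 3 of [7] replaces $b$ and $B$ by multiples of a preliminary estimate of $\beta$. Since Theorem 2 allows random bounds, the remaining task is to show that the preliminary estimate converges.

**Theorem 3.** *Assume* (1.1)–(1.6). *Let $c>0$ and $0<d<1<D$ be constants. Let $f(n)$ and $g(n)$ be positive nondecreasing sequences tending to infinity, and let $m(n)\to\infty$ be integers with $1\le m(n)\le(n-1)\vee1$. Suppose that*

$$g(n)^2=o\Big(\sum_1^n\frac1{kf(k)^2}\Big),\qquad \log m(n)=o\Big(\sum_1^n\frac1{kf(k)}\Big). \tag{5.1}$$

*If $S_{m(n)}=0$, take $b_n=c$. Otherwise take*

$$b_n=g(n)^{-1}\vee\big[f(n)\wedge\{d\beta_n^*\vee(\hat\beta_n\wedge D\beta_n^*)\}\big],\qquad \beta_n^*=\frac{\sum_1^{m(n)}(x_k-x_n)y_k}{\sum_1^{m(n)}(x_k-x_n)^2}. \tag{5.2}$$

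*Then with probability 1, $\hat\beta_n\to\beta$ and $b_n=\hat\beta_n$ for all large $n$. Moreover,* (1.7)–(1.9) *hold.*

*Remark.* The growth conditions of [7] imply (5.1). Formula (5.2) differs from formula (1.18) of [7] only when $d\beta_n^*>f(n)$, in which case we cap the gain at $f(n)$. The argument in [7] also relies on $b_n\le f(n)$ for large $n$. We make no claim about the uncapped formula.

*Proof.* Keep the notation of Sects. 3 and 4. The identities (3.1), (3.2) and (3.4) are algebraic, and (4.3) still holds because $\beta_n^*$ is predictable. For large $n$, both $b_n$ and $b_n'$ lie in $[1/g(n),f(n)]$. Hence $a_n=O(g(n))$, and Lemma 1 applies to $\gamma_n=1/(g(n)^2b_n)$. Note that $g(n)^2=o(\log n)$ by (5.1).

We first show that $m(n)x_n\to0$. Lemma 1(i), with $v_k=g(k)^2k^{-2/3}$, shows that $\sum k^{-2/3}e_k$ converges. By partial summation, $t_n=O(n^{-1/3})$. Since $a_k/k\to0$, (3.2) again shows that $\{x_k\}$ is bounded. So there is a random $\kappa>0$ with $a_k\ge\kappa/f(k)$ for large $k$. Put

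$$\psi_n=\exp\Big\{\kappa\sum_{k<n}\frac1{kf(k)}\Big\}=n^{o(1)}.$$

By (3.2), $\psi_{k+1}|z_{k+1}|\le\psi_k|z_k|+O(k^{-5/4})$. Thus $x_n=O(1/\psi_n)$, and (5.1) gives $m(n)x_n\to0$. In particular, $x_n\to0$ and (3.3) holds.

Next, $Q_\infty=\infty$ a.s. On $[Q_\infty<\infty]$, the series $\sum x_ke_k/g(k)^2$ converges by Lemma 1(i). By Kronecker's lemma, the two sums on the right of (3.4) are then $O(g(n)^2)$. By (3.3) and (5.1), the left side of (3.4) divided by $g(n)^2$ tends to infinity. Hence $nx_{n+1}^2\to\infty$, which is incompatible with $Q_\infty<\infty$.

The levels are therefore not all equal, and $S_{m(n)}>0$ for large $n$. By Lemma 1(i) and (1.2),

$$\sum_1^mx_ky_k=(\beta+o(1))Q_m.$$

We also have $\sum_1^m(|x_k|+|y_k|)=O(m)$ and $m(n)x_n\to0$. So the numerator and denominator of $\beta_n^*$ differ by $o(1)$ from $\sum_1^{m(n)}x_ky_k$ and $Q_{m(n)}$ respectively. Thus $\beta_n^*\to\beta$.

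It follows that $\{b_n\}$ is a.s. bounded. Let $\ell_n=g(n)^{-1}\vee(f(n)\wedge d\beta_n^*)$ if $S_{m(n)}>0$, and $\ell_n=c$ otherwise. Then $\ell_n$ is positive and predictable, $\ell_n\le b_n\wedge b_n'$, and $\ell_n\to d\beta$. By (4.3),

$$|1/b_n-1/b_n'|\le\ell_n^{-2}u_n|\varepsilon_n|,$$

so the hypotheses of Theorem 2 hold. Part (i) gives $\hat\beta_n\to\beta$, whence $b_n=\hat\beta_n$ for large $n$. Part (ii) gives (1.7)–(1.9). ∎
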